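\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\def\x{\mathbf{x}} \def\y{\mathbf{y}} \def\z{\mathbf{z}} \def\g{\mathbf{g}}
\def\h{\mathbf{h}} \def\e{\mathbf{e}} \def\n{\mathbf{n}} \def\q{\mathbf{q}}
\def\va{\mathbf{a}} \def\vb{\mathbf{b}} \def\vu{\mathbf{u}} \def\vv{\mathbf{v}}
\def\bt{\boldsymbol{\theta}} \def\X{\mathcal{X}} \def\R{\mathbb{R}}
\def\cv{\mathrm{cvx}} \def\ec{\mathrm{exp}} \def\st{\mathrm{sc}}
\def\Reg{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Universal Regret with One Projection per Round}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang, Wang, Zhao and Zhang (2024) proved that one projection per round suffices to attain $O(\sqrt T)$, $O(\frac d\alpha\log T)$ and $O(\frac1\lambda\log T)$ regret simultaneously for convex, $\alpha$-exp-concave and $\lambda$-strongly convex functions. We give a short, self-contained proof of this result through a simpler algorithm. Starting from a recent lifted formulation of universal online learning, we show that its conic constraint can be replaced by a sign condition on one coordinate. A single quadratic potential then stays below $4$, and all three rates follow from the Cauchy--Schwarz inequality. The proof has no experts, meta-algorithm or grid of moduli, and it invokes no earlier regret bound. Apart from its one Euclidean projection, each round is in closed form and takes $O(d^2)$ time. A small modification recovers the small-loss bounds as well.
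\end{abstract}

\section{Introduction}
Online convex optimization (OCO) is a game of $T$ rounds over a convex domain $\X\subseteq\R^d$. In round $t$, a learner commits to $\x_t\in\X$, pays $f_t(\x_t)$ for an adversarially chosen convex function $f_t$, and sees $\g_t=\nabla f_t(\x_t)$. Its performance is measured by the \emph{regret}
\[
\Reg_T=\sum_{t=1}^T f_t(\x_t)-\min_{\vu\in\X}\sum_{t=1}^T f_t(\vu).
\]
The classical rates are $O(\sqrt T)$ for general convex functions~\cite{Zin03}, and $O(\frac d\alpha\log T)$ and $O(\frac1\lambda\log T)$ for $\alpha$-exp-concave and $\lambda$-strongly convex functions~\cite{HAK07}. An algorithm is \emph{universal} if it attains all three without being told the function type or the modulus.

Most universal algorithms run $O(\log T)$ experts, each of which projects onto $\X$. Yang et al.~\cite[Theorem~1]{YWZZ24} showed that one projection per round is enough. Their proof analyzes a two-layer ensemble on a ball containing $\X$, and rests on the regret bounds of four other algorithms. More recently, Yang, Schliserman, Zhao, Koren and Zhang~\cite{YSZKZ26} obtained the three rates with a single learner. That learner solves a convex program over the cone generated by $\X$ in every round, so it does not by itself give the one-projection result.

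In this paper, we prove the one-projection result from first principles in about a page (Sections~\ref{sec:pf12}--\ref{sec:pfthm1}). Our Theorem~\ref{thm:main} has the same assumptions, feedback and inputs as the theorem of~\cite{YWZZ24}, but uses a different algorithm. Its conclusion is slightly stronger: the moduli need not lie in $[1/T,1]$, and the convex bound is free of the $\sqrt{\log\log T}$ factor that~\cite{YWZZ24} treat as a constant. Table~\ref{tb} compares the proofs.

\begin{table}[h]
\centering\small
\caption{Ingredients used to establish the three rates. OGD is online gradient descent, ONS is online Newton step, and FTRL is follow-the-regularized-leader.}\label{tb}
\medskip
\begin{tabular}{lp{3.8cm}p{8.2cm}}
\toprule
Result & Use of $\X$ per round & Ingredients\\
\midrule
\cite[Theorem~1]{YWZZ24} & one Euclidean projection & two grids of moduli; bounds for Adapt-ML-Prod, ONS and two versions of OGD; refined surrogate inequalities\\
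\cite[Theorem~2]{YSZKZ26} & conic programs & stability sums; FTRL with a jointly optimized weight; an exponential potential; a doubling loop\\
Theorem~\ref{thm:main} & one Euclidean projection & stability sums; gradient correction; one quadratic potential\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Organization.} Section~\ref{sec:pre} fixes the setting and credits the ideas we borrow. Section~\ref{sec:ideas} explains the difficulty and how we avoid it. Section~\ref{sec:alg} states the algorithm and its guarantees, Section~\ref{sec:ana} proves them, and Section~\ref{sec:con} concludes. Appendix~\ref{app}, which the rest of the paper does not use, gives a brief derivation for the original ensemble of~\cite{YWZZ24}.

\section{Preliminaries and Related Works}\label{sec:pre}
We collect the assumptions and two elementary facts, and discuss the closest earlier work.

\subsection{Preliminaries}
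We write $\|\cdot\|$ for the Euclidean norm, $\|\z\|_A^2=\z^\top A\z$, $[s]_+=\max\{s,0\}$, and $\Pi_\X$ for the Euclidean projection onto $\X$. As in~\cite{YWZZ24}, the learner knows $T$ and the following constants $D$ and $G$.

\begin{ass}[bounded domain]\label{ass:D}
The set $\X$ is closed and convex, contains $\mathbf 0$, and has diameter at most $D$.
\end{ass}
\begin{ass}[bounded gradients]\label{ass:G}
Each $f_t$ is convex and satisfies $\|\nabla f_t\|\le G$ on $\X$.
\end{ass}

A function $f$ is \emph{$\lambda$-strongly convex} if $f(\x)-f(\vu)\le\ip{\nabla f(\x)}{\x-\vu}-\frac\lambda2\|\x-\vu\|^2$ for all $\x,\vu\in\X$. It is \emph{$\alpha$-exp-concave} if $e^{-\alpha f}$ is concave on $\X$. Both properties persist when the modulus is decreased. We use the following variant of \cite[Lemma~3]{HAK07}.

\begin{lem}\label{lem:exp}
If $f$ is $\alpha$-exp-concave, $\x,\vu\in\X$, and $\ip{\nabla f(\x)}{\x-\vu}\le r\le1/\alpha$, then $f(\x)-f(\vu)\le r-\frac\alpha4r^2$.
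\end{lem}

\paragraph{Normalization.} Replacing $\X$ by $\X/D$ and $f_t(\x)$ by $f_t(D\x)/(GD)$ divides the regret by $GD$ and turns the moduli into $\alpha GD$ and $\lambda D/G$. A projection onto $\X/D$ is one projection onto $\X$, rescaled. Hence, except in the theorem statements and the appendix, we take $G=D=1$. In particular, $\X$ lies in the unit ball.

\subsection{Universal Algorithms}
MetaGrad~\cite{vEK16} adapts to exp-concavity by aggregating experts with different learning rates. Maler~\cite{WLZ19} adds experts for convex and strongly convex functions, and later ensembles attain small-loss bounds~\cite{WLHZ20,ZWYY22}. From MetaGrad and Maler we take the final step of our proof: bound the linearized regret by the square root of a quadratic term, and let curvature absorb that term.

Asgari~\cite{Asg26} and Yang et al.~\cite{YSZKZ26} dispense with the grid of learning rates. They lift a decision $\x$ and a learning rate $\eta$ to the point $(\eta\x,\eta)$ of a cone, as in the conic view of Blackwell approachability~\cite{Bla56,ABH11,GK21}. The paper~\cite{YSZKZ26} is the closest to ours. The matrices $A_t^\ec$ and $A_t^\st$ below, the idea of adding their inverses, and a logarithmic stability bound for that sum all appear there, with uncorrected gradients. Controlling $A_t^\st$ through two scalars appears in~\cite{Asg26}. Thus Lemma~\ref{lem:stab} is not new in substance, although we prove it in full. Our potential is of the kind used for the second-order Perceptron~\cite{CCG05}, and combining learners by adding their outputs is due to Cutkosky~\cite{Cut19}.

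\subsection{Projection-efficient Algorithms}
The reduction of Cutkosky and Orabona~\cite{CO18} lets a learner propose an infeasible point $\y_t$, plays $\x_t=\Pi_\X[\y_t]$, and returns a corrected gradient. Mhammedi et al.~\cite{MKvE19} apply it to MetaGrad. Like~\cite{YWZZ24}, we use the later correction of Cutkosky~\cite{Cut20}. With $\n_t=\y_t-\x_t$, it reads
\begin{equation}\label{eq:h}
\h_t=\begin{cases}
\g_t,&\text{if }\ip{\g_t}{\n_t}\ge0,\\
\g_t-\ip{\g_t}{\n_t}\,\n_t/\|\n_t\|^2,&\text{otherwise.}
\end{cases}
\end{equation}

\begin{lem}\label{lem:h}
For every $\y_t\in\R^d$ and $\vu\in\X$,
\[
\|\h_t\|\le\|\g_t\|,\qquad \ip{\h_t}{\x_t-\y_t}\le0,\qquad \ip{\g_t}{\x_t-\vu}\le\ip{\h_t}{\x_t-\vu}.
\]
\end{lem}

Orabona~\cite[Remark~12.8]{Ora} observes that such a reduction can preserve a weak form of strong convexity when the outer domain is bounded. This suggests a black-box route to the theorem, but that route still needs a complete universal algorithm on the outer domain, together with its analysis. For exp-concave functions, Normalized ONS~\cite{NONS26} combines gradient correction with a normalization step, and already uses only one Euclidean projection and $O(d^2)$ further time per round.

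\section{Technical Challenge and Our Key Ideas}\label{sec:ideas}

\subsection{Technical Challenge}
The usual reduction bounds the regret by $\sum_t\ip{\h_t}{\y_t-\vu}$ and hands this sum to an inner algorithm. The second-order terms of the inner algorithm are then measured from $\y_t$, while strong convexity supplies a negative term measured from $\x_t$. Reconciling the two is the main work in~\cite{YWZZ24}. The lifted learner of~\cite{YSZKZ26} has no such mismatch, because it only proposes feasible points, but this is what forces it to optimize over the cone. In addition, its logarithmic stability cost initially gives $O(\sqrt{T\log T})$ for convex functions, and a further construction is used to remove the logarithm.

\subsection{Key Ideas}
\paragraph{Algorithm Design.} We record the regret at the played point $\x_t$, with the corrected gradient. Let
\begin{equation}\label{eq:a}
\va_t=\big(-\h_t,\ \ip{\h_t}{\x_t}\big)\in\R^{d+1},\qquad\text{so that}\qquad \ip{\va_t}{(\vv,\eta)}=\ip{\h_t}{\eta\x_t-\vv}.
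\end{equation}
By Lemma~\ref{lem:h}, the regret against $\vu$ is at most $\ip{\sum_t\va_t}{(\vu,1)}$, so it suffices to keep $\sum_t\va_t$ short. Blackwell's method does this by ensuring $\ip{\va_t}{\z}\le0$, where $\z=(\vv,\eta)$ is the gradient of a potential. Whenever $\eta>0$, the choice $\y_t=\vv/\eta$ achieves this, since $\ip{\va_t}{\z}=\eta\ip{\h_t}{\x_t-\y_t}\le0$. The cone is therefore unnecessary, and only the sign of $\eta$ must be maintained. The point $\y_t$ appears nowhere else in the analysis and need not even be bounded.

\paragraph{Theoretical Analysis.} Each function type has its own norm, in which the squared lengths of the $\va_t$ sum to at most a known budget, of order $T$, $d\log T$ or $\log T$. We divide each squared norm by its budget and add the three. The resulting potential is bounded by a constant. Each type thus pays only a constant factor for the presence of the others, and convex functions need no separate treatment.

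\section{Efficient Algorithm for Universal Online Convex Optimization}\label{sec:alg}
We first give the algorithm for the minimax rates, and then adapt it to smooth functions.

\subsection{Efficient Algorithm for Minimax Universal Regret}
Let $\e=(\mathbf 0,1)\in\R^{d+1}$ and $B_t=(I_d,\,-\x_t)\in\R^{d\times(d+1)}$. To each type $k\in\{\cv,\ec,\st\}$ we attach a matrix of order $d+1$ and a budget:
\begin{align*}
A_t^\cv&=I, & A_t^\ec&=I+\sum_{s\le t}\va_s\va_s^\top, & A_t^\st&=I+\sum_{s\le t}\|\h_s\|^2B_s^\top B_s,\\
\Lambda_\cv&=2T, & \Lambda_\ec&=4d\ln(T+1), & \Lambda_\st&=4\ln(T+1).
\end{align*}
Algorithm~\ref{alg} uses the matrices
\begin{equation}\label{eq:P}
P_t=\sum_k\frac{(A_t^k)^{-1}}{\Lambda_k}.
\end{equation}
Since each $A_t^k$ is nondecreasing in $t$, we have $P_0\succeq P_1\succeq\cdots\succ0$. Step~3 makes $\eta_t=[\e^\top P_{t-1}\bt_{t-1}]_+\ge0$, so $\y_t$ is well defined.

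\begin{algorithm}[h]
\caption{Universal OCO with one quadratic potential}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\bt_0=\mathbf 0\in\R^{d+1}$ and $\epsilon=1/(2T)$
\FOR{$t=1$ \TO $T$}
\STATE Set $\widehat\bt_t=\bt_{t-1}+\mu_t\e$, where $\mu_t=[-\e^\top P_{t-1}\bt_{t-1}]_+\big/\,\e^\top P_{t-1}\e$
\STATE Set $(\vv_t,\eta_t)=P_{t-1}\widehat\bt_t$ and $\y_t=\vv_t/(\eta_t+\epsilon)$
\STATE Play $\x_t=\Pi_\X[\y_t]$ and observe $\g_t$ \hfill $\rhd$ the only projection
\STATE Form $\h_t$ and $\va_t$ by \eqref{eq:h} and \eqref{eq:a}, and set $\bt_t=\widehat\bt_t+\va_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The first lemma controls the potential. For reuse in Section~\ref{sec:small}, it allows a more general Step~4; Algorithm~\ref{alg} is the case $\epsilon_t=\epsilon$, $\q_t=\mathbf 0$.

\begin{lem}\label{lem:pot}
Run Algorithm~\ref{alg} with any matrices $P_0\succeq P_1\succeq\cdots\succ0$ and with $\y_t=(\vv_t+\epsilon_t\q_t)/(\eta_t+\epsilon_t)$, where $\epsilon_t>0$ and $\q_t\in\R^d$. Then
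\[
\|\bt_T\|_{P_T}^2\le\sum_{t=1}^T\|\va_t\|_{P_{t-1}}^2-2\sum_{t=1}^T\epsilon_t\ip{\h_t}{\x_t-\q_t}.
\]
\end{lem}

The second lemma shows that the budgets are respected. Put $s_t^k=\va_t^\top(A_{t-1}^k)^{-1}\va_t$ and $N_t=1+\sum_{s\le t}\|\h_s\|^2$.

\begin{lem}\label{lem:stab}
For any sequences with $\|\h_t\|\le1$ and $\|\x_t\|\le1$,
\[
\sum_{t=1}^Ts_t^\cv\le2T,\qquad\sum_{t=1}^Ts_t^\ec\le4d\ln N_T,\qquad\sum_{t=1}^Ts_t^\st\le4\ln N_T.
\]
In particular, $\sum_ts_t^k\le\Lambda_k$ for each $k$.
\end{lem}

\begin{thm}\label{thm:main}
Under Assumptions~\ref{ass:D} and~\ref{ass:G}, Algorithm~\ref{alg}, run on the normalized problem, makes one projection onto $\X$ per round. For all $\alpha,\lambda>0$, it satisfies
\[
\Reg_T\le\begin{cases}
4GD\sqrt T&\text{for general convex functions,}\\
16\max\{1/\alpha,\,GD\}\,d\ln(T+1)+GD&\text{for $\alpha$-exp-concave functions,}\\
8\max\{G^2/\lambda,\,GD\}\ln(T+1)+GD&\text{for $\lambda$-strongly convex functions.}
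\end{cases}
\]
\end{thm}

\begin{rem}
For $\alpha,\lambda\in[1/T,1]$, these are the rates of \cite[Theorem~1]{YWZZ24}. The inverse of $A_t^\ec$ is maintained by the Sherman--Morrison formula, and that of $A_t^\st$ is given by~\eqref{eq:inv} below. A round therefore costs one gradient, one projection and $O(d^2)$ arithmetic operations.
\end{rem}

\subsection{Efficient Algorithm for Small-Loss Universal Regret}\label{sec:small}
Yang et al.~\cite[Theorem~2]{YWZZ24} also bound the regret of smooth functions in terms of $L_T=\min_{\vu\in\X}\sum_tf_t(\vu)$. Their proof uses smoothness through the following property, which holds for functions that are non-negative and $H$-smooth on $\R^d$~\cite{SST10}.

\begin{ass}[self-bounding]\label{ass:H}
Each $f_t$ is non-negative and satisfies $\|\nabla f_t\|^2\le4Hf_t$ on $\X$.
\end{ass}

The budget for convex functions is now unknown. We therefore drop that term from $P_t$ and, in the spirit of~\cite{Asg26}, mix in an OGD iterate. Set
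\[
P_t=\tfrac1d(A_t^\ec)^{-1}+(A_t^\st)^{-1},\qquad \y_t=\frac{\vv_t+\epsilon_t\q_t}{\eta_t+\epsilon_t}.
\]
Here $\q_1=\mathbf 0$, and $\q_{t+1}$ is $\q_t-\h_t/\sqrt{N_t}$, rescaled to unit length if it is longer. The weight $\epsilon_t$ is modeled on Adapt-ML-Prod~\cite{GSvE14}. With $r_t=\ip{\h_t}{\x_t-\q_t}$ and $\kappa=\ln(2+9\ln(T+1))\ge1$, let
\[
\gamma_t=\Big(16+\frac{N_{t-1}}\kappa\Big)^{-1/2},\qquad w_t=\exp\Big(\gamma_t\sum_{s<t}(r_s-\gamma_sr_s^2)\Big),\qquad\epsilon_t=\gamma_tw_t.
\]

\begin{thm}\label{thm:small}
Under Assumptions~\ref{ass:D}--\ref{ass:H}, the modified algorithm makes one projection onto $\X$ per round. Its regret is $O(\sqrt{\kappa L_T}+\kappa)$ for general convex functions, $O(\frac d\alpha\log(2+L_T))$ for $\alpha$-exp-concave functions, and $O(\frac1\lambda\log(2+L_T))$ for $\lambda$-strongly convex functions, where $\alpha,\lambda\in(0,1]$. The hidden constants depend only on $G$, $D$ and $H$.
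\end{thm}

\begin{rem}
The explicit convex bound in the proof of \cite[Theorem~2]{YWZZ24} has the same dependence on $\kappa=O(\log\log T)$, which is treated there as a constant. Our two logarithmic bounds do not depend on $T$.
\end{rem}

\section{Analysis}\label{sec:ana}
Sections~\ref{sec:pf12}--\ref{sec:pfthm1} contain the entire proof of Theorem~\ref{thm:main}. Section~\ref{sec:pfthm2} proves Theorem~\ref{thm:small}.

\subsection{Proofs of Lemmas~\ref{lem:exp} and~\ref{lem:h}}\label{sec:pf12}
For Lemma~\ref{lem:exp}, the tangent inequality for $e^{-\alpha f}$ at $\x$ gives $0<e^{-\alpha f(\vu)}\le e^{-\alpha f(\x)}(1+\alpha r)$. Take logarithms and use $\ln(1+s)\le s-s^2/4$ for $-1<s\le1$.

For Lemma~\ref{lem:h}, the first case of~\eqref{eq:h} is immediate. In the second case, $\h_t$ is the component of $\g_t$ orthogonal to $\n_t$, which gives the first two claims. Moreover, $\h_t-\g_t$ is a positive multiple of $\n_t$, and $\ip{\n_t}{\x_t-\vu}\ge0$ by optimality of the projection. This gives the third claim.\qed

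\subsection{Proof of Lemma~\ref{lem:pot}}
The number $\mu_t$ minimizes $\|\bt_{t-1}+\mu\e\|_{P_{t-1}}^2$ over $\mu\ge0$, so $\|\widehat\bt_t\|_{P_{t-1}}\le\|\bt_{t-1}\|_{P_{t-1}}$. Using $P_t\preceq P_{t-1}$ and expanding the square,
\[
\|\bt_t\|_{P_t}^2\le\|\widehat\bt_t+\va_t\|_{P_{t-1}}^2\le\|\bt_{t-1}\|_{P_{t-1}}^2+2\ip{\va_t}{(\vv_t,\eta_t)}+\|\va_t\|_{P_{t-1}}^2.
\]
By \eqref{eq:a}, the definition of $\y_t$, and Lemma~\ref{lem:h},
\[
\ip{\va_t}{(\vv_t,\eta_t)}+\epsilon_t\ip{\h_t}{\x_t-\q_t}=(\eta_t+\epsilon_t)\ip{\h_t}{\x_t-\y_t}\le0.
\]
Combine the two displays and sum over $t$.\qed

\subsection{Proof of Lemma~\ref{lem:stab}}
Since $A_{t-1}^k\succeq I$, we have $s_t^k\le\|\va_t\|^2\le2\|\h_t\|^2\le2$, which settles $k=\cv$. For the other two types, we find numbers $\rho_t>0$ with $\rho_0=1$ and $1+s_t^k\le\rho_t/\rho_{t-1}$. As $s\le2\ln(1+s)$ on $[0,2]$, this gives $\sum_ts_t^k\le2\ln\rho_T$.

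(i) For $k=\ec$, take $\rho_t=\det A_t^\ec$. The rank-one update gives $\rho_t=\rho_{t-1}(1+s_t^\ec)$. The trace of $A_T^\ec$ is at most $d+1+2(N_T-1)\le(d+1)N_T$, so $\rho_T\le N_T^{d+1}\le N_T^{2d}$ by the AM-GM inequality.

(ii) For $k=\st$, let $\vb_t=\sum_{s\le t}\|\h_s\|^2\x_s$ and $M_t=1+\sum_{s\le t}\|\h_s\|^2\|\x_s\|^2$, and take $\rho_t=N_tM_t-\|\vb_t\|^2\le N_t^2$. Omitting the time index, we have
\begin{equation}\label{eq:inv}
A^\st=\begin{pmatrix}NI_d&-\vb\\-\vb^\top&M\end{pmatrix},\qquad
(A^\st)^{-1}=\frac1N\begin{pmatrix}I_d&\mathbf 0\\\mathbf 0^\top&0\end{pmatrix}+\frac1{N\rho}\begin{pmatrix}\vb\\N\end{pmatrix}\begin{pmatrix}\vb\\N\end{pmatrix}^{\!\top}.
\end{equation}
Here $\rho>0$ because $\rho/N$ is a Schur complement of $A^\st\succ0$, and the inverse is checked by multiplication. With $N,M,\vb,\rho$ taken at time $t-1$, the Cauchy--Schwarz inequality gives
\[
s_t^\st=\frac{\|\h_t\|^2}N+\frac{\ip{\h_t}{N\x_t-\vb}^2}{N\rho}
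\le\|\h_t\|^2\,\frac{\rho+\|N\x_t-\vb\|^2}{N\rho}
=\frac{\|\h_t\|^2\big(M+N\|\x_t\|^2-2\ip{\vb}{\x_t}\big)}{\rho}.
\]
Expanding $\rho_t=(N+\|\h_t\|^2)(M+\|\h_t\|^2\|\x_t\|^2)-\big\|\vb+\|\h_t\|^2\x_t\big\|^2$ shows that the last numerator equals $\rho_t-\rho_{t-1}$, as required.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pfthm1}
Only Step~5 accesses $\X$. By Lemma~\ref{lem:h}, $\|\h_t\|\le1$, so Lemmas~\ref{lem:pot} and~\ref{lem:stab} yield
\[
\|\bt_T\|_{P_T}^2\le\sum_k\frac1{\Lambda_k}\sum_{t=1}^Ts_t^k+2\epsilon T\le4.
\]
By \eqref{eq:P}, it follows that $\bt_T^\top(A_T^k)^{-1}\bt_T\le4\Lambda_k$ for each $k$. Let $\vu\in\X$ minimize $\sum_tf_t$, and define
\[
R=\sum_t\ip{\h_t}{\x_t-\vu},\quad V_\cv=0,\quad V_\ec=\sum_t\ip{\h_t}{\x_t-\vu}^2,\quad V_\st=\sum_t\|\h_t\|^2\|\x_t-\vu\|^2.
\]
Then $\ip{\bt_T}{(\vu,1)}=R+\sum_t\mu_t\ge R$ and $\|(\vu,1)\|_{A_T^k}^2=1+\|\vu\|^2+V_k\le2+V_k$. The Cauchy--Schwarz inequality gives
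\begin{equation}\label{eq:key}
R\le2\sqrt{\Lambda_k(2+V_k)}\qquad\text{for all three types }k.
\end{equation}

For general convex functions, Lemma~\ref{lem:h} and \eqref{eq:key} give $\Reg_T\le R\le4\sqrt T$.

For $\alpha$-exp-concave functions, put $k=\ec$ and $\sigma=\min\{\alpha,1\}/4$. For $\lambda$-strongly convex functions, put $k=\st$ and $\sigma=\min\{\lambda,1\}/2$. In both cases, $\Reg_T\le R-\sigma V_k$. Indeed, Lemma~\ref{lem:h} gives $\ip{\g_t}{\x_t-\vu}\le\ip{\h_t}{\x_t-\vu}\le1$. In the first case we apply Lemma~\ref{lem:exp} with modulus $4\sigma$ and $r=\ip{\h_t}{\x_t-\vu}$, and in the second we use strong convexity and $\|\h_t\|\le1$. By \eqref{eq:key} and the AM-GM inequality,
\begin{equation}\label{eq:end}
\Reg_T\le\frac{\Lambda_k}\sigma+\sigma(2+V_k)-\sigma V_k\le\frac{\Lambda_k}\sigma+1.
\end{equation}
Undoing the normalization gives the stated bounds.\qed

\subsection{Proof of Theorem~\ref{thm:small}}\label{sec:pfthm2}
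Normalization preserves Assumption~\ref{ass:H}, with $H$ replaced by $HD/G$. We keep the notation $\vu$, $R$, $V_k$, $\sigma$ from Section~\ref{sec:pfthm1}.

\paragraph{The potential.} Since $|r_t|\le2\|\h_t\|\le2$ and $\gamma_t\le1/4$, the inequality $e^{s-s^2}\le1+s$ for $|s|\le1/2$ gives
\[
\xi_t:=w_te^{\gamma_tr_t-\gamma_t^2r_t^2}\le w_t+\epsilon_tr_t.
\]
With $\tau=\gamma_{t+1}/\gamma_t\in(0,1]$, we have $w_{t+1}=\xi_t^\tau\le\tau\xi_t+1-\tau\le\xi_t+\ln(1/\tau)$. Summing over $t$, and using $w_1=1$ and $\gamma_1/\gamma_{T+1}\le\sqrt{N_T}$, we obtain $w_{T+1}\le1+\sum_t\epsilon_tr_t+\frac12\ln N_T$. Lemma~\ref{lem:stab} gives $\sum_t\|\va_t\|_{P_{t-1}}^2\le8\ln N_T$, so Lemma~\ref{lem:pot} yields
\begin{equation}\label{eq:pot2}
\|\bt_T\|_{P_T}^2+2w_{T+1}\le\Lambda:=2+9\ln N_T.
\end{equation}

\paragraph{Exp-concave and strongly convex functions.} By \eqref{eq:pot2}, the derivations of \eqref{eq:key} and \eqref{eq:end} apply with $\Lambda_\ec$ replaced by $d\Lambda/4$ and $\Lambda_\st$ by $\Lambda/4$. The regret is thus at most $d\Lambda/(4\sigma)+1$ and $\Lambda/(4\sigma)+1$, respectively.

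\paragraph{General convex functions.} By \eqref{eq:pot2}, $\ln w_{T+1}\le\kappa$. Also, $\gamma_t\le\sqrt{\kappa/N_t}$ and $\sum_t\|\h_t\|^2/\sqrt{N_t}\le2\sqrt{N_T}$. Therefore
\[
\sum_tr_t\le\frac\kappa{\gamma_{T+1}}+\sum_t\gamma_tr_t^2\le4\kappa+9\sqrt{\kappa N_T}.
\]
Rescaling into the unit ball does not increase the distance to $\vu$, and $\|\q_t-\vu\|\le2$. Hence the usual OGD calculation~\cite{Zin03} gives
\[
\sum_t\ip{\h_t}{\q_t-\vu}\le\sum_t\Big(\frac{\sqrt{N_t}}2\big(\|\q_t-\vu\|^2-\|\q_{t+1}-\vu\|^2\big)+\frac{\|\h_t\|^2}{2\sqrt{N_t}}\Big)\le3\sqrt{N_T}.
\]
Adding the two displays, $\Reg_T\le R\le4\kappa+12\sqrt{\kappa N_T}$.

\paragraph{From $N_T$ to $L_T$.} For every function type, \eqref{eq:key} with $k=\st$ and budget $\Lambda/4$, together with $V_\st\le N_T-1$, gives $\Reg_T\le R\le\sqrt{\Lambda(1+N_T)}$. By Lemma~\ref{lem:h} and Assumption~\ref{ass:H},
\[
N_T\le1+4H(L_T+\Reg_T)\le1+4HL_T+4H\sqrt{(2+9\ln N_T)(1+N_T)}.
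\]
The last term is sublinear in $N_T$, so it is at most $N_T/2+C_H$ for a constant $C_H$ depending only on $H$. Thus $N_T=O(1+L_T)$, and substituting this into the three bounds completes the proof.\qed

\section{Conclusion and Future Work}\label{sec:con}
Universal regret with one projection per round follows from a single quadratic potential, provided that regret is recorded at the played point and each norm is divided by its budget. Like~\cite{YWZZ24}, we use the values of $T$, $G$ and $D$. The more elaborate algorithms of~\cite{YSZKZ26} do without them, and attain a gradient-adaptive convex bound with no factor $\kappa$. It would be interesting to obtain those guarantees with one projection and an equally short proof.

\appendix
\section{The Original Ensemble}\label{app}
Theorem~1 of~\cite{YWZZ24} is stated for their Algorithm~2. Recording regret at $\x_t$ also shortens their argument for that algorithm, by removing its case distinction and its correction term $\Delta_T$. Here we do not normalize, we assume $\alpha,\lambda\in[1/T,1]$, and $O(\cdot)$ hides $G$ and $D$.

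Their algorithm runs $O(\log T)$ experts $\y_t^i$ on the ball of radius $D$ and averages them into $\y_t$ by Adapt-ML-Prod. It plays $\x_t=\Pi_\X[\y_t]$ and forms $\h_t$ by~\eqref{eq:h}. The expert $i$ that matches the function type has a modulus $\hat\alpha\in[\alpha/2,\alpha]$ or $\hat\lambda\in[\lambda/2,\lambda]$, where applicable. With $\beta=\frac12\min\{\hat\alpha,\frac1{4GD}\}$, its loss $\ell_t(\y)$ is, respectively,
\[
\ip{\h_t}{\y-\y_t},\qquad
\ip{\h_t}{\y-\y_t}+\tfrac\beta2\ip{\h_t}{\y-\y_t}^2,\qquad
\ip{\h_t}{\y-\x_t}+\tfrac{\hat\lambda}2\|\y-\x_t\|^2.
\]
We have shifted the third loss by a constant, which does not affect the iterates. Put $m_t=\ip{\h_t}{\y_t-\y_t^i}$, so that $|m_t|\le2GD$. We use two standard guarantees.
\begin{itemize}
\item On the ball, the three losses have bounded gradients and are convex, $\frac\beta4$-exp-concave and $\hat\lambda$-strongly convex, respectively. OGD and ONS therefore have regret $E_T=\sum_t(\ell_t(\y_t^i)-\ell_t(\vu))$ at most $O(\sqrt T)$, $O(\frac d\alpha\log T)$ and $O(\frac1\lambda\log T)$~\cite{Zin03,HAK07}.
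\item Adapt-ML-Prod ensures $\sum_tm_t\le O\big(\Gamma+\sqrt{\Gamma\sum_tm_t^2}\big)$ with $\Gamma=O(\log\log T)$~\cite[Corollary~4]{GSvE14}. By the AM-GM inequality, $\sum_t(m_t-\gamma m_t^2)\le O(\Gamma+\Gamma/\gamma)$ for every $\gamma>0$.
\end{itemize}

Lemma~\ref{lem:h} gives $\ip{\g_t}{\x_t-\vu}\le\ip{\h_t}{\x_t-\vu}\le\ip{\h_t}{\y_t-\vu}\le2GD$. Hence $f_t(\x_t)-f_t(\vu)\le-\ell_t(\vu)$ in all three cases, where the second case uses Lemma~\ref{lem:exp} with modulus $2\beta$. It follows that $\Reg_T\le E_T-\sum_t\ell_t(\y_t^i)$.

In the first case, $-\ell_t(\y_t^i)=m_t$, which sums to at most $O(\sqrt{\Gamma T})$. In the second, $-\ell_t(\y_t^i)=m_t-\frac\beta2m_t^2$, which sums to at most $O(\Gamma/\alpha)$. In the third, let $m_t'=\ip{\h_t}{\x_t-\y_t^i}\le m_t$ and $\gamma=\min\{\frac{\hat\lambda}{2G^2},\frac1{4GD}\}$. Since $s-\gamma s^2$ is increasing for $s\le2GD$,
\[
-\ell_t(\y_t^i)\le m_t'-\gamma(m_t')^2\le m_t-\gamma m_t^2,
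\]
which sums to at most $O(\Gamma/\lambda)$. Adding $E_T$ gives the three bounds of~\cite{YWZZ24}.

\end{document}
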